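\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\begin{document}

\title{Optimal partitions for extreme value estimates\\ of Poisson point processes boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extreme value estimates of the boundary of a Poisson point process use only the
highest ordinate and the number of points above each cell of a partition. We
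determine, up to logarithmic factors, the best speed of convergence that $k$
cells can provide, over all measurable partitions and all estimates, in any
dimension and for any H\"older regularity above one. From dimension two on,
cubes can lose a power of the sample size, and thin spherical shells are then
optimal. The lower bound rests on an affine inequality between the sections and
the caps of an arbitrary measurable set. As an application, we find the limit of
linear smoothing: for a twice differentiable curve, the best speed over all
partitions and all weights is exactly $n^{-3/5}$.
\end{abstract}

\section{Introduction}

In image analysis and in the study of production frontiers, one has to recover a
function $f$ from points scattered in the set
\[
S=\{(x,y):x\in E,\ 0\le y\le f(x)\}.
\]
When $E=[0,1]^d$, the points form a Poisson process with intensity $n$ and $f$
is $\beta$-H\"older, the minimax speed of convergence is
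$n^{-\beta/(\beta+d)}$, see \textsc{Korostelev} \& \textsc{Tsybakov}~(1993).
The available estimates fall into two families, according to what they retain
of the sample.

\begin{enumerate}
\item[(a)] Polynomial fits use the exact positions of the points and reach the
minimax speed, see \textsc{H\"ardle} \textit{et al}~(1995) and, for adaptive
versions in regression, \textsc{Jirak} \textit{et al}~(2014). The unbiased
estimates of integrals of $f$ of \textsc{Rei\ss} \& \textsc{Selk}~(2017) also
need the individual points close to the boundary.

\item[(b)] Extreme value estimates go back to \textsc{Geffroy}~(1964). The set
$E$ is divided into cells $I_1,\dots,I_k$, and one keeps only the number $N_r$
of points above $I_r$ and their highest ordinate $Y_r^*$. These values are
smoothed by projections or kernels in \textsc{Girard} \& \textsc{Jacob}~(2003,
2004). \textsc{Girard} \& \textsc{Menneteau}~(2005) prove central limit
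theorems for the general form
\begin{equation}
\widehat f_n(x)=\sum_{r=1}^k a_r(x)\,\xi_r,\qquad
\xi_r=\Big(1+\frac1{N_r}\Big)Y_r^*,\label{linear}
\end{equation}
where the weights $a_r(x)$ are deterministic; see also
\textsc{Menneteau}~(2008). Their speed is arbitrarily close to the minimax one
when $\beta\le1$. For $d=1$ and $\beta=2$ it is about $n^{-1/2}$ instead of
$n^{-2/3}$, and they suggest that wavelet weights should do better.
\end{enumerate}

\noindent A distinctive feature of the framework of \textsc{Girard} \&
\textsc{Menneteau}~(2005) is that the cells are arbitrary measurable sets,
although all their examples use equal cubes. This raises a question which we
have not found in the literature: \emph{given the number of cells, what is their
best shape, and how well can $f$ then be estimated?}

The following rough picture explains why the shape matters. The precision of
$Y_r^*$ is the depth of the cap, cut from $I_r$ by a level set of $f$, above
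which one point is expected. A cube usually presents a corner to the gradient of
$f$, and this depth is then of order at least $n^{-1/(d+1)}$, however large the
cube. A large ball presents an almost flat cap in every direction. Moreover, its
interior plays no role and can be given to other cells.

Here, we answer the question for all $d\ge1$ and $\beta>1$. i) We find the best
speed obtainable from $k$ cells, up to logarithmic factors. ii) For
$k<n^{d/(d+1)}$ and $d\ge2$, it is attained by interlaced spherical shells, and
in general not by cubes. iii) The minimax speed requires about
$n^{d\beta/(\beta+d)}$ cells, which may be more cells than points. iv) No
partition and no weights make (\ref{linear}) minimax, and we find the exact best
speed of (\ref{linear}) when $\beta(d-2)\le2d$. The main difficulty is to bound
the information carried by a cell with no regularity at all. This is done with
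the geometric inequality of the Appendix, which strengthens, for sets, a Radon
transform inequality of \textsc{Oberlin} \& \textsc{Stein}~(1982).

\section{The partitions and the boundary estimate}\label{secdef}

Let $E=[0,1]^d$ and fix $\beta>1$, $0<m<M$ and $L>0$. Denote by $\cF$ the class
of functions $f:\RR^d\to[m,M]$ whose partial derivatives of orders
$1,\dots,\lceil\beta\rceil-1$ are bounded by $L$, those of highest order being
H\"older with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. We write
$|I|$ for the Lebesgue measure of $I$ and $\|g\|_E=\sup_E|g|$. The Poisson
process has known constant intensity $n$ on $S$.

Throughout, $n$ is large and the constants depend only on $d,\beta,m,M,L$. The
symbols $\lesssim$, $\asymp$ hide constants, and the symbols $\lessapprox$,
$\approx$ also hide fixed powers of $\log n$.

Let $\cP=\{I_r\}$ be a partition of $E$ into at most $k$ Borel sets. Null cells
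are ignored. The data are the independent pairs $(N_r,Y_r^*)$, with
$Y_r^*=\xi_r=0$ if $N_r=0$. Note that
\[
\PP_f(Y_r^*\le y)=e^{-\Lambda_{r,f}(y)}\quad(y\ge0),\qquad\mbox{where}\quad
\Lambda_{r,f}(y)=n\int_{I_r}(f(x)-y)_+\,dx .
\]
The quality of $\cP$ is measured by
\[
\cR_n(\cP)=\inf_{\widehat f}\ \sup_{f\in\cF}\ \sup_{x\in E}\
\EE_f|\widehat f(x)-f(x)|,
\]
where $\widehat f$ ranges over all estimates based on these data. Two partitions
play a special role. The first one is the \emph{cubic partition} into $k$ cubes
of side $w=k^{-1/d}$.

\medskip\noindent\textbf{The shell partition.} Let $d\ge2$ and
$C'\log n\le k\le n^{d/(d+1)}$, with $C'$ a large constant. Let $k_0$ be the
largest power of $2^d$ not exceeding $k/(C'\log n)$, and set $w=k_0^{-1/d}$.
Define the thickness $\tau$, and then the largest radius $R$, by rounding down
to powers of $2$ the numbers
\[
\max\big\{(k_0/n^2)^{1/(d+2)},\,n^{-2/(d+3)}\big\}\quad\mbox{and}\quad
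\min\big\{1,\,(k_0\tau)^{-1/(d-1)}\big\}.
\]
With $\ell=\sqrt{\tau R}$, we have
\begin{equation}
\tau\le\ell\le w\le R\le1,\qquad R^{d-1}\tau\le w^d,\qquad
n\tau^2\ell^{d-1}\asymp1.\label{param}
\end{equation}
Choose a center $z$ in each cube of the grid of mesh $w$ of $[-1,2]^d$, and
draw around it the spheres $\Sigma(z,\rho)$ with radii $\rho=w,2w,4w,\dots,R$.
Call \emph{pixels} the cubes of the grid of mesh $\tau$ of $E$.

The centers can be chosen so that no pixel meets more than
$\Omega\asymp\log^2n$ spheres. Indeed, draw them independently and uniformly in
their cubes. For a given pixel and a given radius, the number of spheres meeting
the pixel is a sum of independent Bernoulli variables, with mean
$O(\rho^{d-1}\tau/w^d)=O(1)$. By Chernoff's inequality, with positive
probability all these numbers are $O(\log n)$, and there are $O(\log n)$ radii.

Fix such centers. Cut each pixel into $2\Omega$ pieces of equal volume and give
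one piece to each sphere that meets it. The \emph{shell cell} $I_{z,\rho}$ is
the union of the pieces given to $\Sigma(z,\rho)$. What is left in each cube of
the grid of mesh $w$ of $E$ forms a \emph{remainder cell}, of volume at least
$w^d/2$. If $C'$ is large enough, there are at most $k$ cells. This partition
does not depend on $\beta$.

\medskip\noindent\textbf{The estimate.} Let $h\in[2w,1]$ be a power of $2$. To
each cube $Q$ of the grid of mesh $h$ we attach \emph{groups} of cells. For the
cubic partition, the cells with center in $Q$ form a group. For the shell
partition, the remainder cells in $Q$ form a group, and so do the cells
$I_{z,\rho}$, $z\in Q$, for each $\rho$. A group $G$ has $\#G$ cells, whose
union is denoted by $I_G$.

For a function $g$ and a \emph{level} $p\in\{2^{-j}:0\le j\le n\}$, let
$q_r(g,p)$ be the real solution of $\Lambda_{r,g}(q)=p$, and put
\[
N_G=\sum_{r\in G}N_r,\qquad
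Z_G(g,p)=\sum_{r\in G}\mathbf 1\{Y_r^*>q_r(g,p)\}.
\]
Let $\sigma(\mu)=C_0(\sqrt{\mu\log n}+\log n)$, with $C_0$ a large constant. A
function $g\in\cF$ is \emph{accepted} if
\[
|Z-\EE_gZ|\le\sigma(\EE_gZ)
\]
for each of the statistics $Z=N_G$ and $Z=Z_G(g,p)$. Let $\cF_0\subset\cF$ be a
finite $n^{-2}$-net for $\|\cdot\|_E$. The estimate $\widetilde f_n$ is the
first accepted element of $\cF_0$, or any fixed element if none is accepted.
Defining an estimate by a family of local tests is in the spirit of
\textsc{Davies} \& \textsc{Kovac}~(2001).

\section{Main results}\label{secmain}

In this section and the next one, $1\le k\le n^d$. Define
\[
\psi(J)=\max\Big\{n^{-\frac{\beta}{\beta+d}},\ k^{-\frac\beta d},\
(n+J)^{-\frac{\beta}{2\beta+d}}\Big\}
\]
and
\[
J^*=\begin{cases}
k\,n^{4/(d+3)} & \mbox{if } k\le n^{2/(d+3)},\\
(k^dn^4)^{1/(d+2)} & \mbox{if } n^{2/(d+3)}\le k\le n^{d/(d+1)},\\
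k^{1/d}\,n & \mbox{if } k\ge n^{d/(d+1)},
\end{cases}
\qquad
J^\square=\min\{k\,n^{2/(d+1)},\,k^{1/d}n\}.
\]
The first term in $\psi$ is the minimax speed for the whole point process. The
second one is the cost of describing $f$ by $k$ numbers. The third one is the
speed of ordinary regression with $n+J$ observations: the counts are worth $n$
observations and the extreme values are worth $J$. Our main result identifies
the largest possible $J$.

\begin{theorem}\label{thopt}
Every partition $\cP$ of $E$ into at most $k$ Borel sets satisfies
$\cR_n(\cP)\gtrapprox\psi(J^*)$. Conversely, there exist such a partition and
an estimate $\widetilde f_n$ with
\[
\sup_{f\in\cF}\EE_f\|\widetilde f_n-f\|_E\lessapprox\psi(J^*).
\]
One can use cubes if $d=1$ or $k\ge n^{d/(d+1)}$, and the shell partition
whenever it is defined.
\end{theorem}

\noindent The next theorem measures what is lost with more conventional cells.

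\begin{theorem}\label{thcube}
a) The cubic partition satisfies $\cR_n(\cP)\approx\psi(J^\square)$.\newline
b) If $\cP$ has at most $k$ cells, all of diameter at most $D$, then
\[
\cR_n(\cP)\gtrapprox\psi\big(k\,(n^2D^{d-1})^{2/(d+3)}\big).
\]
\end{theorem}

\noindent If $d\ge2$ and $k=n^\alpha$ with $\alpha<d/(d+1)$, then
$J^*/J^\square$ is a positive power of $n$. For every $\beta>1$, the third term
of $\psi$ is the largest, and $J^\square>n$, when $\alpha$ is close enough to
$d/(d+1)$. Cubes then lose a power of $n$, whatever estimate is used.

\begin{corollary}\label{coro}
Some partition into at most $k$ cells satisfies
$\cR_n(\cP)\approx n^{-\beta/(\beta+d)}$ if and only if
$k\gtrapprox n^{d\beta/(\beta+d)}$.
\end{corollary}

\noindent Assumption (H.1) of \textsc{Girard} \& \textsc{Menneteau}~(2005)
forces $k=o(n)$. If $\beta(d-1)>d$, for instance for a twice differentiable
frontier with three inputs, it therefore excludes the minimax speed for every
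partition and every estimate, linear or not.

\medskip\noindent\textbf{Remark.} If the counts are discarded, both theorems
hold with $J$ in place of $n+J$ in $\psi$. The changes are indicated at the end
of Section~\ref{proofs}.

\section{Proofs of the main results}\label{proofs}

We begin with the lower bounds. The boundary is taken affine with a random
slope, and the information carried by a cell is expressed through the ratio of
its sections to its caps (Lemma~\ref{hell}). This ratio is controlled in
Lemma~\ref{tail} by Theorem~\ref{geom} of the Appendix. We then turn to the
upper bounds. Lemma~\ref{reject} gives conditions under which a wrong function
is rejected, and Proposition~\ref{upper} verifies them for cubes and for shells.

Write $x=(x',x_d)$ and, for $s\in[1,2]^{d-1}$,
\[
f_s(x)=(m+M)/2+\gamma(x_d-s\cdot x'),\qquad x\in E.
\]
Integrals in $s$ are over $[1,2]^{d-1}$, and are omitted if $d=1$. For the lower
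bounds, $1/h$ is any positive integer. Divide $E$ into $h^{-d}$ cubes $B_i$ with
centers $x_i$, and set
\[
\eps=\gamma h^\beta,\qquad b_i(x)=\eps\,b((x-x_i)/h),
\]
where $b$ is smooth, supported in $(-1/2,1/2)^d$, and $0\le b\le1=b(0)$. The
constant $\gamma\in(0,1)$ is so small that all the functions
$f_s-\sum_i\theta_ib_i$, $\theta_i\in\{0,1\}$, extend to elements of $\cF$. For
a cell $I$, we introduce the following functions of $(y,s)$:
\begin{itemize}
\item the cap volume $V=|I\cap\{f_s>y\}|$, and $\Lambda=n\int_y^\infty V$,
\item the section $A=-\partial V/\partial y$, and the ratio $\eta=A/V$, set to
$0$ where $V=0$.
\end{itemize}
After a linear change of the variable $y$, Theorem~\ref{geom} gives
\begin{equation}
\iint A^{d+1}V^{1-d}\,dy\,ds\lesssim|I|.\label{key}
\end{equation}
Finally, let $\pi_I$ be the measure $nVe^{-\Lambda/2}dy\,ds$, which has mass
$2$, and put
\[
T(u)=\sum_{I\in\cP}\pi_I(\eta>u),\qquad J(\cP)=\sup_{u>0}u^2T(u).
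\]

\begin{lemma}\label{tail}
Let $\cP$ have at most $k$ cells, all of diameter at most $D$. For $I\in\cP$ and
$u>0$, we have\newline
i) $\pi_I(\eta>u)\le\min\{2,n|I|/u\}$.\newline
ii) $\pi_I(\eta>u)\lesssim n\,u^{-(d+2)/2}\min\{|I|,D^{d-1}/u\}^{1/2}$.\newline
iii) $\pi_I(\eta>u)\lesssim n\,u^{-d-1}$ for the cubic partition.\newline
iv) $J(\cP)\lesssim\min\{J^*,k(n^2D^{d-1})^{2/(d+3)}\}$, and
$J(\cP)\lesssim J^\square$ for the cubic partition.
\end{lemma}

\begin{proof}
i) On $\{\eta>u\}$ we have $V\le A/u$, and $\int A\,dy=|I|$.

ii) Let $X=\iint_{\eta>u}V^2$. Since $u^{d+1}V^2\le A^{d+1}V^{1-d}$ on
$\{\eta>u\}$, (\ref{key}) gives $X\lesssim u^{-d-1}|I|$. Next, let $I'$ be the
set of $(x',x_d)\in I$ such that $\{t>x_d:(x',t)\in I\}$ has length at most
$2/(\gamma u)$. Then $|I'|\lesssim D^{d-1}/u$. The functions $A',V'$ attached to
$I'$ satisfy $V'\le V$ and, by Markov's inequality in $x'$, $A-A'\le uV/2$.
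Hence $A'\ge A/2$ on $\{\eta>u\}$, and (\ref{key}) applied to $I'$ gives
$X\lesssim u^{-d-1}|I'|$. For any $a>0$,
\[
\iint_{\eta>u}V\le\frac1u\iint_{V\le a}A+\frac Xa\le\frac au+\frac Xa .
\]
Optimizing in $a$ yields $\pi_I(\eta>u)\le2n\sqrt{X/u}$, which proves ii).

iii) Let $y_0=\sup_If_s$. By the Brunn--Minkowski inequality, $V^{1/d}$ is
concave on $(-\infty,y_0]$, so that $\eta\le d/(y_0-y)$. All partial derivatives
of $f_s$ are at least $\gamma$ in absolute value, so that $V\lesssim(y_0-y)^d$.
Thus $\pi_I(\eta>u)\le\int\Lambda(y_0-d/u)\,ds\lesssim nu^{-d-1}$.

iv) By i), $u^2T(u)$ is at most $2ku^2$ and at most $nu$. By ii) and
$\sum_I|I|^{1/2}\le\sqrt k$, it is also bounded, up to constants, by
\[
n\sqrt k\,u^{1-d/2}\qquad\mbox{and}\qquad nkD^{(d-1)/2}u^{(1-d)/2}.
\]
The second function is nonincreasing, and its crossing with $ku^2$ gives
$J(\cP)\lesssim k(n^2D^{d-1})^{2/(d+3)}$. With $D=\sqrt d$ this is
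$kn^{4/(d+3)}$, which settles the case $d=1$. If $d\ge2$, the first function is
nonincreasing too. Its crossings with $ku^2$ and $nu$ give
$(k^dn^4)^{1/(d+2)}$ and $k^{1/d}n$. For cubes, we cross $ku^2$ and $nu$ with
the bound $nku^{1-d}$ obtained from iii).
\end{proof}

\noindent Let $P_0$ and $P_i$ be the laws of the data under $f_s$ and $f_s-b_i$,
and let $\cH^2(P,P')=1-\int\sqrt{dP\,dP'}$.

\begin{lemma}\label{hell}
$\displaystyle\int\sum_i\cH^2(P_0,P_i)\,ds\lesssim
\eps^2\big(n+J(\cP)\log(e/\eps)\big)$.
\end{lemma}

\begin{proof}
Since $\cH^2$ is subadditive over independent components, we first consider one
cell $I$. The ordinates form a Poisson process on $(0,\infty)$, with intensity
$\lambda_0=nV$ under $P_0$ and $\lambda_i\le\lambda_0$ under $P_i$. The $B_i$
being disjoint,
\[
\sum_i(\lambda_0-\lambda_i)(y)\le n\int_y^{y+\eps}A .
\]
Put $\Lambda_i(y)=\int_y^\infty\lambda_i$ and $\mu_i(y)=\int_0^y\lambda_i$. The
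variable $Y^*$ has density $\lambda_ie^{-\Lambda_i}$ and an atom
$e^{-\Lambda_i(0)}$ at $0$. Given $Y^*=y>0$, the variable $N-1$ is Poisson with
mean $\mu_i(y)$. With $\bar\Lambda=(\Lambda_0+\Lambda_i)/2$, it follows that
\[
1-\cH^2=e^{-\bar\Lambda(0)}+\int_0^\infty\sqrt{\lambda_0\lambda_i}\;
e^{-\bar\Lambda}\,e^{-(\sqrt{\mu_0}-\sqrt{\mu_i})^2/2}\,dy .
\]
Subtracting this from
$1=e^{-\bar\Lambda(0)}+\frac12\int_0^\infty(\lambda_0+\lambda_i)e^{-\bar\Lambda}$,
we get
\begin{equation}
2\cH^2\le\int_0^\infty\frac{(\lambda_0-\lambda_i)^2}{\lambda_0}\,e^{-\Lambda/2}dy
+\sup_{y>0}\frac{(\mu_0-\mu_i)^2}{\mu_0}.\label{two}
\end{equation}
For $y\le m$ we have $\mu_0=\mu_i$. For $y>m$ we have $\mu_0\ge nm|I|$ and
$\mu_0-\mu_i\le n\eps|I\cap B_i|$. The last term of (\ref{two}), summed over $i$
and $I$, is therefore at most $n\eps^2/m$.

For the first term, split $[y,y+\eps]$ according to whether $\eta\le1/\eps$ or
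not. Use the Cauchy--Schwarz inequality on the first part, and
$\int_y^{\infty}A=V(y)$ on the second one. This gives
\[
\sum_i\frac{(\lambda_0-\lambda_i)^2}{\lambda_0}(y)
\le\frac n{V(y)}\Big(\int_y^{y+\eps}A\Big)^2
\le2n\int_y^{y+\eps}\min(\eps\eta^2,\eta)\,V .
\]
As $\Lambda$ is nonincreasing, the total contribution of the first term is at
most
\[
2\sum_{I}\int\min(\eps^2\eta^2,\eps\eta)\,d\pi_I
=4\eps^2\int_0^{1/\eps}uT(u)\,du+2\eps\int_{1/\eps}^\infty T(u)\,du .
\]
We conclude with $T(u)\le n/u$ for $u\le1$ and $T(u)\le J(\cP)/u^2$ for $u>1$.
\end{proof}

\begin{proposition}\label{lower}
If $\cP$ has at most $k$ cells, then $\cR_n(\cP)\gtrapprox\psi(J(\cP))$.
\end{proposition}

\begin{proof}
We use Le Cam's argument (see \textsc{Tsybakov}~(2009), Chapter~2). If two laws
of the data, or two mixtures of such laws, correspond to values of $f(x_i)$ that
differ by $\eps$ and are at total variation distance at most $1/2$, then
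$\cR_n(\cP)\ge\eps/4$. Each term of $\psi$ comes from one choice of $h$.

First, the distance between $P_0$ and $P_i$ is at most
$n\int b_i\le nh^{\beta+d}$. This gives the term $n^{-\beta/(\beta+d)}$.

Second, fix $s$ and take $f=f_s-\sum\theta_ib_i$ with independent fair bits
$\theta_i$. Consider the reference law under which $N$ is geometric on
$\{0,1,\dots\}$ with mean $n$ and, given $N\ge1$, $Y^*$ is uniform on $[0,M]$.
Given $N_r=j\ge1$, the density of $Y_r^*$ is at most $j/m$. The Kullback
divergence of the law of $(N_r,Y_r^*)$ from the reference law is thus at most
\[
\EE_f\big[\log(n+1)+N_r/n+\log(1+MN_r/m)\big]\lesssim\log n .
\]
Hence the mutual information between $\theta$ and the data is $O(k\log n)$. The
bits being independent, one of them has mutual information $O(h^dk\log n)$ with
the data. For a suitable $h\asymp(k\log n)^{-1/d}$, Pinsker's inequality shows
that the two conditional laws given this bit are at distance at most $1/2$. This
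gives the term $k^{-\beta/d}$.

Third, Lemma~\ref{hell} provides $s$ and $i$ such that
\[
\cH^2(P_0,P_i)\lesssim h^{2\beta+d}(n+J(\cP))\log(e/\eps).
\]
Since $J(\cP)\lesssim J^*\le n^2$, this is at most $1/8$ for a suitable $h$ with
$h^{-2\beta-d}\asymp(n+J(\cP))\log n$. The total variation distance is then at
most $(2\cH^2)^{1/2}\le1/2$.
\end{proof}

We now consider $\widetilde f_n$. Let $J=J^\square$ for the cubic partition and
$J=J^*$ for the shell partition. For the rest of this section, $h$ is a power of
$2$ with $h\asymp\psi(J)^{1/\beta}\log^6n$, and $\eps=h^\beta$. Thus
\begin{equation}
\min\big\{nh^{\beta+d},\ kh^d,\ (n+J)h^{2\beta+d}\big\}\gtrsim\log^6n,\label{large}
\end{equation}
and $h\ge2w$. We may assume that $\eps\le(\log n)^{-2}$, since otherwise a
constant estimate has the required accuracy. Put $M_r=\sup_{I_r}f$. Two
functions $f$ and $g$ are called \emph{separated} on a set if $g-f\ge\eps$ on
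the whole set, or $g-f\le-\eps$ on the whole set.

\begin{lemma}\label{reject}
Let $f\in\cF_0$ and let $C_1$ be a large constant. With $\PP_f$-probability at
least $1-1/n$, the function $f$ is accepted, and every $g\in\cF_0$ is rejected
for which some group $G$ satisfies i) or ii) below, where
$\delta=\|f-g\|_E$.\newline
i) $n|I_G|\eps^2\ge C_1\log n$, and $f,g$ are separated on $I_G$.\newline
ii) There are a level $p$ and a number $t\in[\eps,m]$ such that
\[
\#G\;p\,(\eps/t)^2\ge C_1\log n,\qquad
\Lambda_{r,f}(M_r-t)\ge p\quad\mbox{for all }r\in G,
\]
and $f,g$ are separated on the union of the sets
$U_r=\{x\in I_r:f(x)\ge M_r-t-2\delta\}$, $r\in G$.
\end{lemma}

\begin{proof}
The number of statistics $N_G$, $Z_G(f,p)$ and $Z_G(f\pm\eps,p)$ is polynomial
in $n$. By Bernstein's inequality, if $C_0$ is large, they all satisfy
$|Z-\EE_fZ|\le\sigma(\EE_fZ)$ with probability at least $1-1/n$. We work on this
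event, on which $f$ is accepted. In case i),
\[
|\EE_gN_G-\EE_fN_G|\ge n|I_G|\eps>2\sigma(nM|I_G|),
\]
and $g$ is rejected.

In case ii), write $q_r=q_r(f,p)$ and $q_r'=q_r(g,p)$. Both are nonnegative
because $p\le n|I_r|t\le n|I_r|m$. Hence
$\EE_gZ_G(g,p)=\mu:=\#G\,(1-e^{-p})$. Since $q_r\ge M_r-t$ and
$q_r'\ge q_r-\delta$, the set $U_r$ contains both $I_r\cap\{f>q_r\}$ and
$I_r\cap\{g>q_r'\}$. Separation then implies that $q_r'\ge q_r+\eps$ for all
$r\in G$, or that $q_r'\le q_r-\eps$ for all $r\in G$. Accordingly,
\[
Z_G(g,p)\le Z_G(f+\eps,p)\qquad\mbox{or}\qquad Z_G(g,p)\ge Z_G(f-\eps,p).
\]
The function $\Lambda_{r,f}$ is convex, equals $p$ at $q_r$ and vanishes at
$q_r+t$. Therefore
\[
\Lambda_{r,f}(q_r+\eps)\le p(1-\eps/t),\qquad
\Lambda_{r,f}(q_r-\eps)\ge p(1+\eps/t).
\]
With $\Delta=e^{-2}\#G\,p\,\eps/t$, we obtain
$\EE_fZ_G(f+\eps,p)\le\mu-\Delta$ and $\mu':=\EE_fZ_G(f-\eps,p)\ge\mu+\Delta$.
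If $C_1$ is large, then $\Delta\ge5\sigma(\mu)$ and $\Delta\ge4C_0^2\log n$, so
that $\sigma(\mu')\le\sigma(\mu)+(\mu'-\mu)/2$. In both cases
$|Z_G(g,p)-\mu|\ge\Delta/2-\sigma(\mu)>\sigma(\mu)$, and $g$ is rejected.
\end{proof}

\begin{proposition}\label{upper}
For the cubic partition and for the shell partition,
$\sup_{f\in\cF}\EE_f\|\widetilde f_n-f\|_E\lessapprox\psi(J)$.
\end{proposition}

\begin{proof}
Replacing $f$ by a nearest element of $\cF_0$ changes the law of the process by
at most $1/n$ in total variation, so we assume that $f\in\cF_0$. It suffices to
show that Lemma~\ref{reject} applies to every $g\in\cF_0$ with
$\delta=\|f-g\|_E\ge\eps\log n$.

The interpolation inequality between H\"older norms gives
$|\nabla(f-g)|\lesssim\delta^{1-1/\beta}$ on $E$. Hence $E$ contains a ball
$B(x,H)$, with $H\asymp\delta^{1/\beta}$, on which $|f-g|\ge\delta/2$. The
functions $f$ and $g$ are separated on this ball, and $h=o(H)$. If $J\le n$,
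(\ref{large}) shows that condition i) holds for the cubes, or the remainder
cells, attached to the cube $Q$ containing $x$. We now assume that $J>n$ and
verify ii).

\smallskip\noindent\emph{Cubic partition.} Let $G$ be the group attached to the
cube $Q$ containing $x$. Then $I_G\subset B(x,H)$ and $\#G\asymp kh^d$. Put
$w_0=\min\{w,n^{-1/(d+1)}\}$ and $t=C(w_0+\eps)$, with $C$ a large constant.
Each cell contains a cube of side $w_0$ on which $f\ge M_r-t/2$, so we can take
$p\asymp\min\{1,nw_0^dt\}$. If $\eps\le w_0$, then
\[
\#G\,p\,(\eps/t)^2\asymp knw_0^{d-1}h^d\eps^2=J^\square h^{2\beta+d}.
\]
If $\eps>w_0$, then $\#G\,p\,(\eps/t)^2\gtrsim\min\{kh^d,nh^{\beta+d}\}$. In
both cases, ii) follows from (\ref{large}).

\smallskip\noindent\emph{Shell partition: choice of the group.} Put
$\Gamma=\max\{1,h^{\beta-2}\}\log n$. There is a function $\varphi$ on $\RR^d$
such that $|\varphi-f|\lesssim\eps$, $|\nabla\varphi|\lesssim1$ and
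$\nabla\varphi$ is $\Gamma$-Lipschitz. Indeed, take $\varphi=f$ if $\beta\ge2$,
and otherwise convolve $f$ with a smooth even kernel at scale $h$. Since
$\ell\le h\le H\le1$ and $\ell^2\le\tau$,
\begin{equation}
\Gamma h\le\log n,\qquad\Gamma\ell^2\le(\tau+\eps)\log n,\qquad
\delta/\Gamma\lesssim H^2/\log n.\label{gam}
\end{equation}
Write $\nabla\varphi(x)=v\,\mathbf e$, with $v\ge0$ and $\mathbf e$ a unit
vector. Let $\rho$ be the largest of the radii $w,2w,\dots,R$ not exceeding
$\max\{h,v/(2\Gamma)\}$, and put $\kappa=(v+\Gamma h)/\rho$. Then
$\kappa\ge\Gamma$. Moreover $\kappa\le6\Gamma$ if $\rho<R$, and
$\kappa\lesssim(\log n)/R$ if $\rho=R$. In both cases,
\begin{equation}
\kappa\ell^2\lesssim(\tau+\eps)\log n.\label{kap}
\end{equation}
Let $G$ be the group of the cells $I_{z,\rho}$, $z\in Q$, where $Q$ contains
$x-\rho\mathbf e$. Fix such a $z$, and put $\Sigma=\Sigma(z,\rho)$,
$I_r=I_{z,\rho}$ and $x_z=z+\rho\mathbf e\in\Sigma$. Note that
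$|x_z-x|\le\sqrt d\,h$.

\smallskip\noindent\emph{Localization.} We claim that, for $\zeta\in\Sigma$ and
$u\ge0$,
\begin{equation}
\varphi(\zeta)\ge\varphi(x_z)-u\quad\Longrightarrow\quad
|\zeta-x|\lesssim h+\sqrt{u/\kappa}.\label{loc}
\end{equation}
This is clear if $\rho\le h$. Otherwise $h<\rho\le v/(2\Gamma)$, whence
$\Gamma\le v/(2\rho)$ and $\kappa\le3v/(2\rho)$. With $a=|\zeta-x_z|$, we have
$\mathbf e\cdot(\zeta-x_z)=-a^2/(2\rho)$, and Taylor's formula gives
\[
\varphi(\zeta)-\varphi(x_z)\le-\frac{va^2}{2\rho}+\sqrt d\,\Gamma ha
+\frac{\Gamma a^2}2\le-\frac{\kappa a^2}6+\sqrt d\,\kappa ha .
\]
This proves (\ref{loc}).

\smallskip\noindent\emph{Volume near the top.} On the pixels meeting $\Sigma$,
$|\nabla\varphi|\lesssim v+\Gamma(\rho+h)\lesssim\kappa\rho$. The oscillation of
$\varphi$ on each of them is thus $O(\kappa\rho\tau)=O(\kappa\ell^2)$. Let
$\zeta^*$ maximize $\varphi$ on $\Sigma$. By (\ref{loc}), the cap
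$\Sigma\cap B(\zeta^*,\ell)$ lies within $O(h)$ of $x$, hence in $E$. Since
$\nabla\varphi(\zeta^*)$ is normal to $\Sigma$, we have
$\varphi\ge\varphi(\zeta^*)-O(\kappa\ell^2)$ on this cap. The cap has area
$\gtrsim\ell^{d-1}$, and the part of $\Sigma$ in one pixel has area
$\lesssim\tau^{d-1}$. The cap therefore meets $\gtrsim(\ell/\tau)^{d-1}$ pixels.

Consequently, if $t=C(\kappa\ell^2+\eps)$ with $C$ a large constant, then
$f\le\varphi(\zeta^*)+t/4$ on $I_r$, while $f\ge\varphi(\zeta^*)-t/4$ on a
subset of $I_r$ of volume $\gtrsim\tau\ell^{d-1}/\Omega$. By (\ref{param}),
\[
\Lambda_{r,f}(M_r-t)\gtrsim n\tau\ell^{d-1}t/\Omega\asymp t/(\tau\Omega).
\]
We can thus take the same level $p\asymp\min\{1,t/(\tau\Omega)\}$ for all the
$k_0h^d$ cells of $G$.

\smallskip\noindent\emph{Conclusion.} A point of $U_r$ shares a pixel with some
$\zeta\in\Sigma$ such that $\varphi(\zeta)\ge\varphi(\zeta^*)-O(t+\delta)$. By
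(\ref{loc}) and (\ref{gam}), its distance to $x$ is
$O(h+\ell+\sqrt{\delta/\Gamma})=o(H)$. Hence $f$ and $g$ are separated on the
union of the $U_r$. By (\ref{kap}), $\eps\le t\lesssim(\tau+\eps)\log n=o(1)$.
Finally $k_0/\tau^2\gtrsim J^*/\log n$, so that
\[
\#G\,p\,(\eps/t)^2\gtrsim\frac{k_0h^d\eps^2}{(\tau+\eps)^2\log^3n}
\gtrsim\frac{\min\{kh^d,J^*h^{2\beta+d}\}}{\log^4n}\gtrsim\log^2n,
\]
and ii) holds.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thopt} and \ref{thcube} and of Corollary \ref{coro}]
The lower bounds follow from Proposition~\ref{lower} and Lemma~\ref{tail} iv),
and the upper bounds from Proposition~\ref{upper}. If $d=1$ or
$k\ge n^{d/(d+1)}$, then $J^*=J^\square$ and we use $\lfloor k^{1/d}\rfloor^d$
cubes. If $k<C'\log n$, then $\psi(J^*)\approx1$ and there is nothing to prove.

For the corollary, $\psi(J^*)\approx n^{-\beta/(\beta+d)}$ requires
$J^*\gtrapprox n^{(2\beta+d)/(\beta+d)}$. Since $J^*\le k^{1/d}n$, this forces
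$k\gtrapprox n^{d\beta/(\beta+d)}$. For such $k$ we have $J^*=k^{1/d}n$, and the
converse follows.
\end{proof}

\noindent When the counts are discarded, the last term of (\ref{two})
disappears and $\int_0^1uT(u)\,du\le\min\{n,k\}\le J^\square\le J^*$. In the
upper bound, the statistics $N_G$ are dropped and condition ii) is used in all
cases. This justifies the Remark of Section~\ref{secmain}.

\section{Applications}

We first apply inequality (\ref{key}) to the estimates (\ref{linear}), and then
look at two particular cases.

\subsection{Smoothed extreme value estimates}

Let
\[
\cR_n^{\rm lin}=\inf\ \sup_{f\in\cF}\ \sup_{x\in E}\
\big(\EE_f(\widehat f_n(x)-f(x))^2\big)^{1/2},
\]
where the infimum is over all estimates (\ref{linear}), that is, over all finite
Borel partitions, with any number of cells, and all weight functions. As in
\textsc{Girard} \& \textsc{Menneteau}~(2005), the same partition serves for
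every $x$.

\begin{theorem}\label{thlin}
a) For all $d\ge1$ and $\beta>1$,
$\cR_n^{\rm lin}\gtrsim n^{-\frac{d+2}{d+1}\,\frac{\beta}{2\beta+d}}$.\newline
b) If $\beta(d-2)\le2d$, in particular if $d\le2$ or $\beta\le2$, then
$\cR_n^{\rm lin}\asymp n^{-\frac{d+2}{d+1}\,\frac{\beta}{2\beta+d}}$.
\end{theorem}

\noindent This speed is slower than the minimax one for every $\beta>1$. It
corresponds to $J=n^{(d+2)/(d+1)}$, which is the value of $J^*$ at
$k=n^{d/(d+1)}$. Linear smoothing cannot use the information brought by further
cells.

\medskip
\begin{proof}
a) Let $w=n^{-1/(d+1)}$. We return to the notation of the lower bounds, with
$\eps=\gamma h^\beta$. Fix a cell $I$ and put $\Delta_i=\EE_0\xi-\EE_i\xi$. We
show that
\begin{equation}
\sum_i|\Delta_i|\lesssim\eps\min\{1,n|I|\},\qquad
\int\frac{\min\{1,n|I|\}^2}{\VV_0(\xi)}\,ds\lesssim\frac{n|I|}w.\label{claims}
\end{equation}

Deleting the points above $f_s-b_i$ turns $(N,Y^*,\xi)$ into a triple
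$(N^{(i)},Y^{(i)},\xi^{(i)})$ distributed as under $P_i$. If $N\ge1$,
\[
|\xi-\xi^{(i)}|\le2(Y^*-Y^{(i)})+M(N-N^{(i)})/N .
\]
Each point is deleted for at most one $i$, and given $N$ this has probability at
most $\eps/m$. In particular, at most one $Y^{(i)}$ differs from $Y^*$, and it
is at least the highest ordinate $Y^-$ of the points under $f_s-\eps$. Since
$\EE_0(Y^*-Y^-)=\int_0^\eps(1-e^{-\Lambda})\,dy\le\eps\,\PP_0(N\ge1)$, the first
bound in (\ref{claims}) follows.

For the second bound, we condition on $N$ and recall that a variable with
density at most $B$ has variance at least $1/(12B^2)$. If $n|I|\le1$, the event
$N=1$ gives $\VV_0(\xi)\gtrsim n|I|$, which is enough. If $n|I|>1$, then
$\mu=\EE_0N\ge m$, and the event $1+\mu/2\le N\le2\mu+3$ has probability bounded
away from $0$. On this event, the conditional density of $Y^*$ is
\[
\frac N\mu\,nV\Big(1-\frac\Lambda\mu\Big)^{N-1}\lesssim
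\Psi:=\sup_y\,nVe^{-\Lambda/2},
\]
so that $\VV_0(\xi)\gtrsim\Psi^{-2}$. If $|I|\le w^d$, then
$\Psi^2\le n^2|I|^2\le n|I|/w$. If $|I|>w^d$, we write
$V(y)^2=2\int_y^\infty\eta V^2$, use the monotonicity of $\Lambda$, and split
the integral at $\eta=1/w$:
\[
\Psi^2\le2n^2\int\eta V^2e^{-\Lambda}dy
\le\frac{4\Psi}w+2n^2w^d\int A^{d+1}V^{1-d}dy .
\]
By (\ref{key}), $\int\Psi^2ds\lesssim w^{-2}+n^2w^d|I|\lesssim n|I|/w$. This
proves (\ref{claims}).

Summing over the cells, we find $s$ and $i$ such that
\[
\sum_r\frac{(\EE_0\xi_r-\EE_i\xi_r)^2}{\VV_0(\xi_r)}\lesssim h^d\eps^2\,\frac nw .
\]
The sum is at most $1$ for a suitable $h\asymp(w/n)^{1/(2\beta+d)}$. The
Cauchy--Schwarz inequality then gives
$|\EE_0\widehat f_n(x_i)-\EE_i\widehat f_n(x_i)|^2\le\VV_0(\widehat f_n(x_i))$,
whatever the weights. The two values of $f(x_i)$ differ by $\eps$, so one of the
two biases or the standard deviation is at least $\eps/3$.

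\smallskip
b) Take $w\asymp n^{-1/(d+1)}$ with $1/w$ an integer, and let $K=[1/4,1/2)^d$.
Each cube $z+[0,w)^d$ of the grid is divided into three cells. The first one is
$I=z+wK$. The second one, $I'$, is obtained by cutting $z+2wK$ into cubes of
side at most $w^2$ and keeping a fraction $2^{-d-1}$ of each. The third one is
the rest, and receives weight $0$. Note that $|I'|=|I|/2$. Put
$\widetilde\xi_z=2\xi_I-\xi_{I'}$ and $e_n=w^{\min(\beta,2)}$.

Let $W$ be a real variable with distribution function
\[
t\mapsto\exp\Big(-nw^{d+1}\int_K(\nabla f(z)\cdot u-t)_+\,du\Big).
\]
Uniformly in $f$ and $z$, it is bounded above and has an exponential lower tail.
On the grid cube, $f$ is within $O(e_n)$ of its tangent plane at $z$, and it
oscillates by $O(w^2)$ on each small cube. A change of variables in
$\Lambda_{r,f}$ shows that the quantile functions of $Y_I^*$ and $Y_{I'}^*$ are
within $O(e_n)$ of those of $(f(z)+wW)_+$ and $(f(z)+2wW)_+$ respectively. Hence
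\[
\EE(2Y_I^*-Y_{I'}^*)=f(z)+O(e_n),
\]
and $\EE(Y^*-f(z))^2\lesssim w^2$ for both cells. The count $N_I$ is Poisson
with mean $\mu=n|I|(f(z)+O(w))\asymp1/w$. Therefore
$\EE(N_I^{-1};N_I\ge1)=\mu^{-1}+O(w^2)$ and $\EE(N_I^{-2};N_I\ge1)=O(w^2)$,
which gives
\[
\EE(\xi_I-Y_I^*)=(n|I|)^{-1}+O(w^2).
\]
The same holds for $I'$, and the two leading terms cancel in $\widetilde\xi_z$.
The $\widetilde\xi_z$ are thus independent, with mean $f(z)+O(e_n)$ and variance
$O(w^2)$.

Let $h=w^{(d+2)/(2\beta+d)}$, so that $h/w\to\infty$. Tensor products of local
polynomial weights (\textsc{Tsybakov}~(2009), Section~1.6) provide weights
$a_z(x)=O((w/h)^d)$, supported by $|z-x|\lesssim h$, which reproduce the
polynomials of degree less than $\beta$. The root mean squared error of
$\sum_za_z(x)\widetilde\xi_z$ is then $O(h^\beta+e_n+w(w/h)^{d/2})$. The last
term equals $h^\beta$, and $e_n\le h^\beta$ when $\beta(d-2)\le2d$.
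\end{proof}

\noindent The combination $2\xi_I-\xi_{I'}$ is a generalized jackknife, a device
used for other frontier estimates by \textsc{Kneip} \textit{et al}~(2015). Here
the subsampling is carried out by the partition itself. For $d=1$, the same
speed can also be obtained by smoothing the blockwise estimates of
\textsc{Rei\ss} \& \textsc{Selk}~(2017, Theorem~2.1), which use all the points
in a strip below each extreme value.

\subsection{Twice differentiable boundaries}

Let $\beta=2$ and $d=1$. By Theorem~\ref{thlin}, the best speed of
(\ref{linear}) is $n^{-3/5}$. The speed $n^{-1/2}$ obtained with the Dirichlet
kernel can therefore be improved, but neither wavelets nor any other weights
lead to $n^{-2/3}$. By Theorem~\ref{thcube}, a nonlinear estimate based on about
$n^{2/3}$ equal intervals does reach $n^{-2/3}$, up to a logarithmic factor.

Now let $\beta=2$, $d=2$ and $k=n^{1/2}$. Up to logarithmic factors, squares
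give the speed $n^{-7/18}$, and no cells of diameter $O(k^{-1/2})$ do better
than $n^{-2/5}$. The optimal speed is $n^{-5/12}$. It is attained by rings of
thickness $n^{-3/8}$ and radius up to $n^{-1/8}$, and Theorem~\ref{thcube} b)
shows that cells this wide are necessary. They are much wider than the smoothing
bandwidth $h\approx n^{-5/24}$.

Some points remain open. We have not determined the logarithmic factors in
Theorems~\ref{thopt} and~\ref{thcube}, nor whether Theorem~\ref{thlin} a) is
sharp when $\beta(d-2)>2d$. The estimate $\widetilde f_n$ requires the intensity
and the class $\cF$ to be known, and we give no fast algorithm to compute it.

\section{Appendix}

Let $I$ be a bounded Borel subset of $\RR^d$. For
$(y,s)\in\RR\times\RR^{d-1}$, the hyperplane $x_d=y+s\cdot x'$ determines a
section and a cap of $I$, measured by
\[
A(y,s)=\int_{\RR^{d-1}}\mathbf 1_I(x',y+s\cdot x')\,dx',\qquad
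V(y,s)=\int_y^\infty A(z,s)\,dz .
\]
Note that $A=0$ almost everywhere on $\{V=0\}$. Quotients are set to $0$ on such
sets.

\begin{theorem}\label{geom}
There is a constant $C_d$, depending only on $d$, such that
\[
\int_{\RR^d}\frac{A(y,s)^{d+1}}{V(y,s)^{d-1}}\,dy\,ds\le C_d\,|I| .
\]
\end{theorem}

\noindent Bounding $V$ by $|I|$ gives $\int A^{d+1}\le C_d|I|^d$. This is the
$L^{(d+1)/d}\to L^{d+1}$ inequality for the Radon transform, restricted to sets,
see \textsc{Oberlin} \& \textsc{Stein}~(1982) and \textsc{Christ}~(2011). We
need the stronger form because extreme values only see small caps. Small caps of
convex bodies are a classical tool, see \textsc{B\'ar\'any} \&
\textsc{Larman}~(1988), but no convexity is available here. The proof treats one
coordinate at a time, in the manner of \textsc{Knothe}~(1957).

\begin{lemma}\label{plane}
Let $j\ge2$ and let $a\ge0$ be a bounded Borel function on $\RR^2$ with bounded
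support. If $j=2$, assume that $a$ is an indicator function. Put
\[
v(x,y)=\int_y^\infty a(x,z)\,dz,\quad A(y,s)=\int a(x,y+sx)\,dx,\quad
V(y,s)=\int v(x,y+sx)\,dx .
\]
Then $\iint A^{j+1}V^{1-j}\,dy\,ds\le C_j\iint a^jv^{2-j}\,dx\,dy$.
\end{lemma}

\begin{proof}
Rotate a line around a fixed point $(x,z)$. For the slope $s$, put
\[
V_\pm=\int_{\pm(u-x)>0}v(u,z+s(u-x))\,du,\qquad
D_\pm=\int_{\pm(u-x)>0}|u-x|\,a(u,z+s(u-x))\,du .
\]
The functions $V_\pm$ are absolutely continuous in $s$, with derivatives
$\mp D_\pm$. Where it is defined, the ratio $V_-/(V_-+V_+)$ is therefore
nondecreasing in $s$, with values in $[0,1]$. Hence
\[
\int\frac{V_+D_-+V_-D_+}{(V_-+V_+)^2}\,ds\le1 .
\]
Multiply by $(a^jv^{2-j})(x,z)$, integrate in $(x,z)$ and substitute $z=y+sx$.
We obtain
\[
\iint\frac{\Theta}{V^2}\,dy\,ds\le\iint a^jv^{2-j},\qquad\mbox{where}\quad
\Theta=\int a^jv^{2-j}\,(V_+D_-+V_-D_+)\,dx,
\]
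all the functions in $\Theta$ being evaluated along the line $z=y+sx$. It
remains to show that $\Theta\gtrsim A^{j+1}V^{3-j}$ for almost every line. We
may assume that $A>0$ and that, along the line, $v>0$ almost everywhere on
$\{a>0\}$.

Let $j=2$ and $F(x)=\int_{-\infty}^xa$. Since $a$ is an indicator function,
$D_-\ge F^2/2$ and $D_+\ge(A-F)^2/2$. Thus
\[
\Theta\ge V\int a\,\min\{D_-,D_+\}\,dx\ge VA^3/24 .
\]

Let $j\ge3$, and choose $x_1<x_2$ with
$\int_{-\infty}^{x_1}a=\int_{x_2}^\infty a=A/4$. Between these points,
$D_-\ge A(x-x_1)/4$ and $D_+\ge A(x_2-x)/4$. Moreover, $V_-$ is a primitive of
$v$ along the line, and $V_+=V-V_-$. It follows that
\[
\int_{x_1}^{x_2}\frac{dx}{\sqrt{D_-D_+}}\le\frac{4\pi}A,\qquad
\int\frac{v\,dx}{(V_-V_+)^{1/(2j-4)}}\le\pi\,V^{(j-3)/(j-2)} .
\]
H\"older's inequality with exponents $j$, $j$ and $j/(j-2)$ now gives
\[
\Big(\frac A2\Big)^j=\Big(\int_{x_1}^{x_2}a\Big)^j
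\le\Big(\int a^jv^{2-j}\sqrt{V_-V_+D_-D_+}\,dx\Big)\,\frac{4\pi}A\;
\pi^{j-2}V^{j-3}.
\]
The last integral is at most $\Theta/2$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{geom}]
For $1\le j\le d$, define the following functions of
$(y,s_1,\dots,s_{j-1},x_j,\dots,x_{d-1})$:
\[
A_j=\int\mathbf 1_I\Big(x',\,y+\sum_{i<j}s_ix_i\Big)dx_1\cdots dx_{j-1},\qquad
V_j=\int_y^\infty A_j .
\]
Let $\Phi_j$ be the integral of $A_j^{j+1}V_j^{1-j}$ over these $d$ variables.
Then $A_1=\mathbf 1_I$, $\Phi_1=|I|$, and $\Phi_d$ is the integral in the
theorem. Apply Lemma~\ref{plane} to $a=A_{j-1}$, viewed as a function of
$(x_{j-1},y)$, and integrate in the other variables. This gives
$\Phi_j\le C_j\Phi_{j-1}$ for $2\le j\le d$, and the result follows.
\end{proof}

\section*{References}

\begin{description}
\item B\'ar\'any, I. and Larman, D.G. (1988) Convex bodies, economic cap
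coverings, random polytopes. \emph{Mathematika}, \textbf{35}, 274--291.

\item Christ, M. (2011) Extremizers of a Radon transform inequality.
arXiv:1106.0719.

\item Davies, P.L. and Kovac, A. (2001) Local extremes, runs, strings and
multiresolution. \emph{The Annals of Statistics}, \textbf{29}, 1--65.

\item Geffroy, J. (1964) Sur un probl\`eme d'estimation g\'eom\'etrique.
\emph{Publications de l'Institut de Statistique de l'Universit\'e de Paris},
\textbf{XIII}, 191--200.

\item Girard, S. and Jacob, P. (2003) Projection estimates of point processes
boundaries. \emph{Journal of Statistical Planning and Inference}, \textbf{116},
1--15.

\item Girard, S. and Jacob, P. (2004) Extreme values and kernel estimates of
point processes boundaries. \emph{ESAIM: Probability and Statistics},
\textbf{8}, 150--168.

\item Girard, S. and Menneteau, L. (2005) Central limit theorems for smoothed
extreme value estimates of Poisson point processes boundaries. \emph{Journal of
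Statistical Planning and Inference}, \textbf{135}, 433--460. arXiv:1103.5884.

\item H\"ardle, W., Park, B.U. and Tsybakov, A.B. (1995) Estimation of non-sharp
support boundaries. \emph{Journal of Multivariate Analysis}, \textbf{55},
205--218.

\item Jirak, M., Meister, A. and Rei\ss, M. (2014) Adaptive function estimation
in nonparametric regression with one-sided errors. \emph{The Annals of
Statistics}, \textbf{42}, 1970--2002.

\item Kneip, A., Simar, L. and Wilson, P.W. (2015) When bias kills the variance:
central limit theorems for DEA and FDH efficiency scores. \emph{Econometric
Theory}, \textbf{31}, 394--422.

\item Knothe, H. (1957) Contributions to the theory of convex bodies.
\emph{Michigan Mathematical Journal}, \textbf{4}, 39--52.

\item Korostelev, A.P. and Tsybakov, A.B. (1993) \emph{Minimax theory of image
reconstruction}, Lecture Notes in Statistics, \textbf{82}, Springer, New York.

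\item Menneteau, L. (2008) Multidimensional limit theorems for smoothed extreme
value estimates of point processes boundaries. \emph{ESAIM: Probability and
Statistics}, \textbf{12}, 273--307.

\item Oberlin, D.M. and Stein, E.M. (1982) Mapping properties of the Radon
transform. \emph{Indiana University Mathematics Journal}, \textbf{31}, 641--650.

\item Rei\ss, M. and Selk, L. (2017) Efficient estimation of functionals in
nonparametric boundary models. \emph{Bernoulli}, \textbf{23}, 1022--1055.

\item Tsybakov, A.B. (2009) \emph{Introduction to nonparametric estimation},
Springer, New York.
\end{description}

\end{document}
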